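# Bilinear Matching Bandits with Unobserved User Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilinear matching bandit, a learner matches $M$ users to distinct items in each of $T$ rounds and sees one reward per user. When the mean reward is exactly $x^\top\Theta^\star y$ with $\Theta^\star\in\mathbb R^{d_1\times d_2}$, Cho and Oh showed that the optimal regret has order $d_2\sqrt{d_1MT}$. We let every reward also contain an arbitrary unobserved effect of the user. These effects do not change which matching is best, and they leave the rate unchanged when items are abundant. Under matching constraints, we prove that the minimax regret becomes
$$\widetilde\Theta\Big(d_2\sqrt{d_1MT}+\min\big\{(d_1d_2)^{1/3}(MT)^{2/3},\ M\sqrt{d_1d_2T}\big\}\Big).$$
This holds with many items, dimensions at least logarithmic in $M$, and horizons beyond an explicit burn-in. Competition for items therefore has a polynomial statistical price. The upper bound rests on an entropy inequality for weighted random matchings. The same inequality settles the case of arbitrarily dependent noise, which Cho and Oh left open. There the long-horizon minimax regret is $\widetilde\Theta(d_2\sqrt{d_1MT}+M\sqrt{d_1d_2T})$.

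## 1 Introduction

A platform that matches $M$ users to items collects $M$ rewards per round. Are these worth $M$ separate experiments? Cho and Oh [5] give a positive answer for bilinear rewards. Their regret scales as $\sqrt{MT}$, just as it would if users did not compete. The result assumes that the features explain each mean reward completely and that the noises within a round form a martingale.

Features rarely explain how generous, busy or satisfied a user is on a given day, and neighboring users often share such influences. We model them by an unobserved *user effect* $\beta_{t,i}$, added to the reward of user $i$ whichever item is assigned. For a single user, the remedy is known: randomize the action and regress on the centered feature [12, 15]. For many users with abundant items, one randomizes each user independently.

A matching does not allow independent randomization. Suppose user $i$ wants only item $i-1$ or item $i$. If one user takes the right-hand item, every later user must do the same. A cheap matching thus treats long stretches of users alike, and its effect is confounded with their shared shocks. Breaking a stretch requires giving someone an unwanted item.

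We determine the cost of this obstruction. Write $p=d_1d_2$. The paper makes four contributions.

- **The price of scarcity.** Every algorithm has regret $\widetilde\Omega(\min\{p^{1/3}(MT)^{2/3},M\sqrt{pT}\})$, even when the effects are centered Gaussians drawn independently in each round. When $T\ge pM^2$, this term has no $\sqrt M$ gain at all.
- **A matching upper bound.** The algorithm HybridIV attains the sum of this term and $d_2\sqrt{d_1MT}$, up to logarithms and a burn-in, against adaptive contexts and effects. Its bound does not depend on the number of items.
- **Free randomization.** Every fractional matching can be sampled, with its exact marginals, so that each user supplies an uncorrelated experiment in all but polylogarithmically many directions. The path example is thus essentially the worst case. The proof extends the Bethe entropy bound for matchings to arbitrary functions of the partners.
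- **Arbitrarily dependent noise.** If only the marginal noise laws are controlled, the analysis in [5, Appendix D] gives $\widetilde O(Md_2\sqrt{d_1T})$, and its Remark 20 leaves sharpness open. We show that the optimal rate is smaller by a factor of order $\sqrt{\min\{M,d_2\}}$, even when the dependence reacts to the whole matching.

## 2 Related Work

**Matching and combinatorial bandits.** The closest work is [5]. We borrow its model, its split into high-width and low-width rounds, and the form of its design certificate. Qin and Zhang [17] treat contextual semi-bandits with general realizable reward classes. Tang, Chen and Xu [19] learn low-rank rewards from matched pairs. For general combinatorial action sets, correlation between arms is known to remove the semi-bandit gain [8, 16]. The example in [5, Proposition 19] does this with a shock to the parameter itself. Our shocks do not affect any comparison between items.

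**Semiparametric bandits.** Action-independent confounders were studied by Greenewald et al. [12] and by Krishnamurthy, Wu and Syrgkanis [15], and centering by the learner's own randomization comes from these works. Treating a matching as one arm in [15] gives $\widetilde O(Mp\sqrt T)$ regret for bounded effects and noise.

**Experiments under interference.** Wang [21] compares two fixed matchings by randomizing along their alternating paths. Our swap design is a simple relative of that construction. Theorem 6 concerns arbitrary fractional matchings and keeps their marginals exactly.

**Tools.** Our entropy inequality generalizes the bound of Schrijver [18] and Gurvits [13]. We derive it from a theorem of Anari and Oveis Gharan [1] and from negative dependence [4]. The regret analysis uses the minimax view of exploration in [10, 11] and an online Newton update [14]. The effects in our lower bound are a spatial analogue of the multiscale process of Dekel et al. [9]. The exponent $2/3$ reflects the cost of buying information, as in partial monitoring [2].

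## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. For $H\succeq0$, let $\|v\|_H^2=v^\top Hv$ and
$$\|v\|_{H^\dagger}^2=\sup_e\,(2e^\top v-e^\top He).$$
The latter equals $v^\top H^\dagger v$ on the range of $H$ and $+\infty$ elsewhere. It is jointly convex and subadditive in $(v,H)$.

The letters $c,C$ denote positive numerical constants. The notation $\widetilde O$ hides powers of $\log(2pMT)$, and never of $\log N$.

### 3.2 Problem Formulation

**Model.** Round $t$ presents user contexts $x_{t,1},\dots,x_{t,M}\in\mathbb R^{d_1}$ and item contexts $y_{t,1},\dots,y_{t,N}\in\mathbb R^{d_2}$, with $N\ge M$. The learner picks $\pi_t$ from the set $\Pi$ of injections $[M]\to[N]$ and observes
$$r_{t,i}=\beta_{t,i}+x_{t,i}^\top\Theta^\star y_{t,\pi_t(i)}+\eta_{t,i},\qquad i\in[M].$$
Put $z_{ij}=y_{t,j}\otimes x_{t,i}$ and $\theta^\star=\mathrm{vec}(\Theta^\star)$, so the bilinear term is $z_{ij}^\top\theta^\star$. We drop $t$ when the round is fixed.

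**Matchings.** Let $\mathcal M$ be the set of nonnegative $M\times N$ matrices with row sums one and column sums at most one. These are the marginal matrices of random matchings. Write $a(\pi)=\sum_iz_{i,\pi(i)}$ and $a(P)=\sum_{ij}P_{ij}z_{ij}$. Let $\bar z_i(P)$ and $C_i(P)$ be the mean and covariance of $z_{ij}$ when $j$ is drawn from row $i$ of $P$. The matrix $C_i(P)$ has rank at most $d_2$.

**Objective.** The effects cancel between any two matchings, so the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\max_{\pi\in\Pi}\langle\theta^\star,a_t(\pi)-a_t(\pi_t)\rangle .$$

### 3.3 Assumptions

Let $\mathcal F_t$ contain everything before round $t$ and the current contexts. Let $\mathcal G_t$ also contain the current effects and the learner's current randomization. Contexts and effects may depend on the past in any way.

**Assumption 1 (Scale).** *All contexts have norm at most one, and $\|\Theta^\star\|_F\le1$.*

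**Assumption 2 (User effects).** *Given $\mathcal F_t$, the vector $(\beta_{t,i})_i$ is independent of the learner's round-$t$ randomization, and $\mathbb E[\beta_{t,i}^2\mid\mathcal F_t]\le1$.*

**Assumption 3 (Noise).**
*(a) $\mathbb E[\eta_{t,i}\mid\mathcal G_t]=0$ and $\mathbb E[\eta_{t,i}^2\mid\mathcal G_t]\le1$.*
*(b) $\mathbb E[\eta_{t,i}\eta_{t,i'}\mid\mathcal G_t]=0$ for $i\ne i'$.*

At unit scale, the martingale condition of [5] implies both parts, and its marginal-only condition implies (a). Section 5.3 drops (b).

## 4 Algorithm

The algorithm draws a matching together with one *instrument* per user. An instrument is a centered random vector that is correlated with the assigned feature.

**Definition 4 (Designs).** *A design $\mathsf D$ is a finitely supported law of $(\pi,b_1,\dots,b_M)\in\Pi\times(\mathbb R^p)^M$ such that $\mathbb Eb_i=0$ and each $D_i=\mathbb E[b_iz_{i,\pi(i)}^\top]$ is symmetric positive semidefinite with trace at most one. Its information matrix is $H=\sum_iD_i$, and $P^{\mathsf D}$ is the marginal matrix of $\pi$. The design is **orthogonal** if*
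$$\mathbb E[b_ib_i^\top]=D_i,\qquad \mathbb E[b_ib_{i'}^\top]=0\quad(i\ne i').$$

Mixtures of orthogonal designs are orthogonal, and $D_i$ and $P^{\mathsf D}$ are linear under mixing.

**Swap designs.** Fix $\pi,\pi'\in\Pi$. Each set $\{\pi(i),\pi'(i)\}$ meets at most two of the others. Hence the users split into three classes, within each of which these sets are disjoint.

Given a class, each user in it receives $\pi(i)$ or $\pi'(i)$ by an independent fair coin. Its instrument is the received feature minus the midpoint of the two. The other users take leftover items and have $b_i=0$. This design is orthogonal, and for users in the class
$$D_i=\tfrac14(z_{i,\pi(i)}-z_{i,\pi'(i)})(z_{i,\pi(i)}-z_{i,\pi'(i)})^\top .$$
The leftover items may be poor, so swaps are costly.

**Certified designs.** Given an estimate $\theta_t$, a design is *certified* if some $P\in\mathcal M$ satisfies $\|P^{\mathsf D}-P\|_1\le4\varepsilon M$ and
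$$\xi\langle\theta_t,a(\pi)-a(P)\rangle+\|a(\pi)-a(P)\|_{H^\dagger}^2\le\Lambda\qquad\text{for all }\pi\in\Pi. \tag{1}$$

**Algorithm 1 (HybridIV).** The parameters are $\rho,\varepsilon,\xi,\Lambda$. Start with $V_1=I_p$ and $\theta_1=0$. In round $t$:

1. Compute the width $\omega_t=\max_{\pi,\pi'}\sum_i\|z_{i,\pi(i)}-z_{i,\pi'(i)}\|_{V_t^{-1}}^2$.
2. If $\omega_t>\rho$, take the swap design of a maximizing pair, using the class that contributes most to the sum. Otherwise take a certified orthogonal design.
3. Draw $(\pi_t,b_1,\dots,b_M)$ from the design and play $\pi_t$. Put $\tilde z_i=z_{i,\pi_t(i)}-\bar z_i(P^{\mathsf D})$.
4. With $H_t$ the information matrix of the design, set
$$V_{t+1}=V_t+H_t,\qquad\theta_{t+1}=\theta_t+V_{t+1}^{-1}\sum_ib_i\,(r_{t,i}-\tilde z_i^\top\theta_t).$$

## 5 Regret Analysis

### 5.1 Regret Upper Bound

**Setup.** For $\varepsilon\in(0,1/2]$, define
$$K=1+p\log(1+MT),\qquad\nu=\frac{\varepsilon}{3Md_2^2},\qquad\ell=4+\log\frac1\nu,$$
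$$\Lambda=C\ell^3M\Big(d_2+\frac1{\varepsilon+1/M}\Big),\qquad\rho=\frac1{4K},\qquad\xi=\sqrt{\frac{\Lambda T}{15K}},$$
where $C$ is large enough.

**Theorem 5 (Regret upper bound).** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le8\sqrt{\Lambda KT}+4\varepsilon MT+192MK^2 .$$
*With $\varepsilon$ chosen as a function of $p,M,T$,*
$$\mathbb E\,\mathrm{Reg}(T)=\widetilde O\Big(d_2\sqrt{d_1MT}+\min\big\{p^{1/3}(MT)^{2/3},M\sqrt{pT}\big\}+Mp^2\Big).$$

**Proof overview.** Playing a swap design with probability $\varepsilon$ retains an order-$\varepsilon$ fraction of each user's variance. Used alone, this gives $\Lambda\approx Md_2/\varepsilon$. To make the two factors additive, we show that most directions can be explored without changing the marginals.

**Theorem 6 (Free randomization).** *Let $\nu\in(0,1]$ and $\ell=4+\log(1/\nu)$. Suppose all positive entries of $P\in\mathcal M$ are at least $\nu$, and write $C_i=C_i(P)$. Then there is an orthogonal design with $P^{\mathsf D}=P$ and $b_i\in\mathrm{range}(C_i)$ with the following property. For every user $i$, the operator*
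$$J_i=C_i^{-1/2}D_iC_i^{-1/2}\quad\text{on }\mathrm{range}(C_i)$$
*has at most $900\ell^3$ eigenvalues below $1/(32\ell^2)$.*

Only the exceptional directions need swaps. A minimax argument then gives the certificate.

**Lemma 7 (Certificate).** *For every context and every $\theta_t$, a certified orthogonal design exists.*

The certificate bounds the regret of a low-width round in terms of $\|\theta_t-\theta^\star\|_{H_t}^2$. Orthogonality makes the effects act like uncorrelated noise, so these errors sum to $O(K)$ in expectation. Appendices A and B contain the proofs.

### 5.2 Regret Lower Bound

**Theorem 8 (Lower bound).** *Let $k=\lceil256\log(2M)\rceil$. Suppose $d_1,d_2\ge2k$, $N>M$, $T\ge p$ and $MT\ge p^{5/2}$. For every algorithm, some instance satisfying Assumptions 1–3 has*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac c{\log(2M)}\min\big\{p^{1/3}(MT)^{2/3},\ M\sqrt{pT}\big\}.$$
*Its contexts are deterministic. Its effects are centered Gaussian vectors of known covariance, independent across rounds.*

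**Proof sketch.** A known block of $\Theta^\star$ makes each user want two adjacent items on a path. An unknown sign decides whether left or right is better. A matching with $n$ unwanted assignments has only $O(n+1)$ constant stretches. If the effects fluctuate at every spatial scale, each stretch is worth only polylogarithmically many observations. The learner must therefore pay for nearly every extra observation. Appendix C gives the details.

**Corollary 9 (Minimax rate).** *If $d_1,d_2\ge2k$, $N\ge M2^{d_2}$ and $T\ge p^3\sqrt M$, the minimax expected regret under Assumptions 1–3 is*
$$\widetilde\Theta\Big(d_2\sqrt{d_1MT}+\min\big\{p^{1/3}(MT)^{2/3},M\sqrt{pT}\big\}\Big).$$

*Proof.* The horizon condition makes $Mp^2$ at most each term of the minimum, and it implies the horizon conditions of Theorem 8. The first term is the lower bound of [5, Theorem 6]. At unit scale, that theorem gives regret at least $c\,d_2\sqrt{d_1MT}$ with no effects and independent Gaussian noise, whenever $N\ge M2^{d_2}$, $T\ge2d_1$ and $MT\ge p^2$. ∎

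For example, take $T=M$ and polylogarithmic dimensions. User effects raise the minimax regret from $\widetilde\Theta(M)$ to $\widetilde\Theta(M^{4/3})$.

**Remark 10 (Scarcity is the cause).** Suppose the items form $M$ identical copies of one menu. User $i$ can then draw independently from copy $i$, and $b_i=\tilde z_i$ is an orthogonal design with $D_i=C_i$. The minimax step of Appendix A.4 gives (1) with $P=P^{\mathsf D}$ and $\Lambda=Md_2+1$. The regret is then $\widetilde O(d_2\sqrt{d_1MT}+Mp^2)$ despite the effects.

### 5.3 Arbitrarily Dependent Noise

**Theorem 11 (Marginal-only noise).** *Under Assumptions 1, 2 and 3(a), a variant of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)=\widetilde O\big(d_2\sqrt{d_1MT}+M\sqrt{pT}+M^2p^2\big).$$
*If $N\ge M2^{d_2}$ and $T\ge2M^2p^3$, the minimax expected regret is $\widetilde\Theta(d_2\sqrt{d_1MT}+M\sqrt{pT})$. The lower bound holds with no effects and standard Gaussian noise marginals.*

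Appendix D gives the proof.

## 6 Limitations

The results are statistical. We do not give a polynomial-time implementation of Algorithm 1. The bounds hold in expectation, and we have not optimized the logarithms or the burn-in terms. Theorem 8 needs dimensions of order at least $\log M$ to encode the path. As in [5], sharpness of the term $d_2\sqrt{d_1MT}$ is shown with exponentially many items. Adversarial item effects are outside our model.

## 7 Conclusion

User effects alone leave the rate $d_2\sqrt{d_1MT}$ intact, and so does competition for items alone. Together they add a term of order $\min\{p^{1/3}(MT)^{2/3},M\sqrt{pT}\}$. The cost is no larger because a matching can tie up only a few directions of each user's randomness. Efficient construction of the designs and two-sided effects in balanced markets remain open.

# Appendix

## A Free Randomization

### A.1 An entropy inequality for Gibbs matchings

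Let $A$ be a nonnegative $N\times N$ matrix with positive permanent. Draw a permutation $\sigma$ with probability $\prod_iA_{i,\sigma(i)}/\mathrm{per}A$. We call its restriction to $[M]$ a *Gibbs matching*. The next lemma is standard.

**Lemma 12.** *Every $P\in\mathcal M$ is the marginal matrix of a Gibbs matching.*

*Proof.* Append $N-M$ equal rows to obtain a doubly stochastic matrix $\bar P$. Let $\mu$ maximize entropy among laws on permutations with marginals $\bar P$.

Suppose $\sigma$ uses only positive entries of $\bar P$. Subtracting a small multiple of its permutation matrix leaves a multiple of a doubly stochastic matrix. By Birkhoff's theorem, some feasible law therefore charges $\sigma$. Entropy has infinite slope at zero, so $\mu$ charges $\sigma$ too.

The Lagrange conditions on this support give $\mu(\sigma)\propto\exp\sum_i\lambda_{i,\sigma(i)}$. Take $A_{ij}=e^{\lambda_{ij}}$ where $\bar P_{ij}>0$, and $A_{ij}=0$ elsewhere. ∎

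A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Its *multi-affine part* is obtained by deleting every monomial divisible by the square of a variable. Write $w^S=\prod_{c\in S}w_c$ and $\mathrm{Cap}_\alpha(g)=\inf_{w>0}g(w)/\prod_cw_c^{\alpha_c}$. We use three published facts.

- **(S1)** The multi-affine part of a product of linear forms with nonnegative coefficients is stable or zero [3, 6].
- **(S2)** If a random set $\mathsf S$ has a stable generating polynomial $\mathbb Ew^{\mathsf S}$, then $\Pr(S\subseteq\mathsf S)\le\prod_{c\in S}\Pr(c\in\mathsf S)$ for every set $S$ [4].
- **(S3)** Let $g=\sum_Sg_Sw^S$ and $h=\sum_Sh_Sw^S$ be stable and multi-affine, with nonnegative coefficients. For every vector $\alpha$ with entries in $[0,1]$, it holds [1] that
$$\sum_Sg_Sh_S\ge\mathrm{Cap}_\alpha(g)\,\mathrm{Cap}_\alpha(h)\prod_c\alpha_c^{\alpha_c}(1-\alpha_c)^{1-\alpha_c}.$$

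**Theorem 13 (Entropy of functions of the partners).** *Let $\pi$ be a Gibbs matching, and let $f_1,\dots,f_M$ be any functions on $[N]$. Put $\alpha_{(i,v)}=\Pr(f_i(\pi(i))=v)$. Then the Shannon entropy satisfies*
$$\mathrm{Ent}\big(f_1(\pi(1)),\dots,f_M(\pi(M))\big)\ge\sum_{c=(i,v)}\Big[\alpha_c\log\frac1{\alpha_c}+(1-\alpha_c)\log(1-\alpha_c)\Big].$$

*Proof.* Give the rows $i>M$ constant functions, which changes neither side. Encode the values by the random set $\mathsf L=\{(i,f_i(\sigma(i))):i\le N\}$.

Let $g$ be the multi-affine part of $\prod_j\sum_iA_{ij}w_{(i,f_i(j))}$, and let $h=\prod_i\sum_vw_{(i,v)}$. Both are stable by (S1). Expanding the products gives
$$\Pr(\mathsf L=S)=g_Sh_S/\mathrm{per}A,\qquad h_S\in\{0,1\}.$$
Hence $\mathrm{Ent}(\mathsf L)=\log\mathrm{per}A-\mathbb E\log g_{\mathsf L}$.

The weighted AM–GM inequality gives $\mathrm{Cap}_\alpha(h)\ge\prod_c\alpha_c^{-\alpha_c}$. So (S3) yields
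$$\log\mathrm{per}A\ge\log\mathrm{Cap}_\alpha(g)+\sum_c(1-\alpha_c)\log(1-\alpha_c). \tag{2}$$

Next fix $w>0$. The law $S\mapsto g_Sw^S/g(w)$ has a stable generating polynomial. Its marginals $m_c$ satisfy $\sum_cm_c=N=\sum_c\alpha_c$. By (S2), $g_Sw^S/g(w)\le\prod_{c\in S}m_c$. Take logarithms and average over $S=\mathsf L$:
$$\mathbb E\log g_{\mathsf L}+\sum_c\alpha_c\log w_c-\log g(w)\le\sum_c\alpha_c\log m_c\le\sum_c\alpha_c\log\alpha_c .$$
The last step is the log-sum inequality. Optimizing over $w$ gives
$$\log\mathrm{Cap}_\alpha(g)\ge\mathbb E\log g_{\mathsf L}+\sum_c\alpha_c\log(1/\alpha_c).$$
Substituting this into (2) finishes the proof. ∎

### A.2 Fresh users

Fix $P\in\mathcal M$ with positive entries at least $\nu$, and let $\ell=4+\log(1/\nu)$. Let $\pi$ be a Gibbs matching with marginals $P$.

A *scan* consists of an order of the users and sets $F_i\subseteq\{j:P_{ij}>0\}$. Number the users in this order. Step $i$ reveals whether $\pi(i)\in F_i$ and, if so, reveals $\pi(i)$. Let $\mathcal E_i$ be the information after step $i$, and put
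$$\delta_i=\sum_{j\in F_i}P_{ij},\qquad q_{ij}=\Pr(\pi(i)=j\mid\mathcal E_{i-1}).$$
User $i$ is *fresh* if $j=\pi(i)$ lies in $F_i$ and $q_{ij}\le e^4P_{ij}/\delta_i$. This event is $\mathcal E_i$-measurable. When $\delta_i>0$,
$$\Pr(i\text{ is fresh},\ \pi(i)=j\mid\mathcal E_{i-1})\le e^4P_{ij}/\delta_i. \tag{3}$$

**Lemma 14 (Many users are fresh).** *For every scan and all weights $\vartheta_1\ge\dots\ge\vartheta_M\ge0$,*
$$\sum_i\vartheta_i\Pr(i\text{ is fresh})\ge\frac1\ell\sum_i\vartheta_i\delta_i .$$

*Proof.* By summation by parts, it suffices to take weights one on a prefix and zero afterwards. All sums below run over the users in this prefix with $\delta_i>0$. Put $n=\sum_i\delta_i$ and $\chi_i=\mathbb 1\{\pi(i)\in F_i\}$.

For these users, let $f_i$ be the identity on $F_i$ and zero elsewhere. For the others, let $f_i$ be constant. Since $-(1-s)\log(1-s)\le s$, the chain rule gives
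$$\mathrm{Ent}\le\sum_i\mathbb E\big[\chi_i\log(1/q_{i,\pi(i)})\big]+n .$$
In Theorem 13, the value zero contributes at least $\delta_i\log\delta_i$. Each $j\in F_i$ contributes at least $P_{ij}\log(1/P_{ij})-P_{ij}$. Thus
$$\mathrm{Ent}\ge\sum_i\mathbb E\big[\chi_i\log(\delta_i/P_{i,\pi(i)})\big]-n .$$
With $Z_i=\delta_iq_{i,\pi(i)}/P_{i,\pi(i)}$, we obtain $\sum_i\mathbb E[\chi_i\log Z_i]\le2n$.

Let $L=\log(1/\nu)$. On $\{\chi_i=1\}$,
$$\log Z_i\ge4-\ell\,\mathbb 1\{i\text{ is fresh}\}-\big(\log(1/Z_i)-L\big)_+ .$$
Also $\Pr(\chi_i=1,Z_i\le s)\le s\sum_{j\in F_i}P_{ij}/\delta_i=s$. Integrating this tail bound gives
$$\mathbb E\big[\chi_i(\log(1/Z_i)-L)_+\big]\le\nu\le\delta_i .$$
Therefore $2n\ge4n-\ell\sum_i\Pr(i\text{ is fresh})-n$, which is the claim. ∎

**Lemma 15 (Choosing a threshold).** *Let $Z\ge0$ take each of its values with probability at least $\nu$, and suppose $\mathbb EZ>0$. Then some $\vartheta>0$ satisfies $\vartheta\Pr(Z\ge\vartheta)\ge\mathbb EZ/\ell$.*

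*Proof.* List the values as $v_1>v_2>\cdots$. Let $c_m=\Pr(Z\ge v_m)$, $c_0=0$ and $W=\max_mv_mc_m$. Then
$$\mathbb EZ\le W\sum_m\frac{c_m-c_{m-1}}{c_m}\le W\big(1+\log(1/\nu)\big).\qquad∎$$

### A.3 Proof of Theorem 6

Each scan defines instruments
$$b_i=\mathbb E[z_{i,\pi(i)}\mid\mathcal E_i]-\mathbb E[z_{i,\pi(i)}\mid\mathcal E_{i-1}].$$
These are martingale differences in $\mathrm{range}(C_i)$, and $\mathbb E[b_iz_{i,\pi(i)}^\top]=\mathbb E[b_ib_i^\top]$. So each scan gives an orthogonal design with marginals $P$.

We claim that for any operators $G_i\succeq0$ on $\mathrm{range}(C_i)$, some scan satisfies
$$16\ell^2\sum_i\mathrm{tr}(G_iJ_i)\ge\sum_i\big(\mathrm{tr}\,G_i-450\ell^3\|G_i\|\big). \tag{4}$$

**The scan.** For $P_{ij}>0$, let $u_{ij}=G_i^{1/2}C_i^{-1/2}(z_{ij}-\bar z_i(P))$, so that $\sum_jP_{ij}u_{ij}u_{ij}^\top=G_i$. By Lemma 15, choose $\vartheta_i$ such that $F_i=\{j:\|u_{ij}\|^2\ge\vartheta_i\}$ satisfies $\vartheta_i\delta_i\ge\mathrm{tr}\,G_i/\ell$. If $G_i=0$, take $\vartheta_i=0$ and $F_i=\emptyset$. Order the users by decreasing $\vartheta_i$.

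**A fresh user is hard to predict.** Fix $i$ with $G_i\neq0$. Define
$$\hat u=\mathbb E[u_{i,\pi(i)}\mid\mathcal E_{i-1}],\qquad B=\{j\in F_i:\|u_{ij}-\hat u\|<\sqrt{\vartheta_i}/4\}.$$
Both are $\mathcal E_{i-1}$-measurable. If $B\ne\emptyset$, then $\|\hat u\|\ge\frac34\sqrt{\vartheta_i}$. Since $\mathbb E\|\hat u\|^2\le\mathrm{tr}\,G_i\le\ell\vartheta_i\delta_i$, Markov's inequality gives $\Pr(B\ne\emptyset)\le2\ell\delta_i$.

Every $j\in B$ has $\langle u_{ij},\hat u/\|\hat u\|\rangle\ge\sqrt{\vartheta_i}/2$. Hence $\sum_{j\in B}P_{ij}\le4\|G_i\|/\vartheta_i$. By (3),
$$\Pr(i\text{ is fresh},\ \pi(i)\in B)\le8e^4\ell\|G_i\|/\vartheta_i .$$

When $\pi(i)\in F_i$, the scan reveals $\pi(i)$, so $G_i^{1/2}C_i^{-1/2}b_i=u_{i,\pi(i)}-\hat u$. Therefore
$$\mathrm{tr}(G_iJ_i)=\mathbb E\|G_i^{1/2}C_i^{-1/2}b_i\|^2\ge\frac{\vartheta_i}{16}\Pr(i\text{ is fresh})-\frac{e^4}2\ell\|G_i\| .$$
Sum over $i$ and apply Lemma 14. Since $8e^4<450$, this proves (4).

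**One design for all directions.** Consider the payoff
$$\sum_i\mathrm{tr}\big(G_i(16\ell^2J_i-I+R_i)\big).$$
The minimizer picks $G_i\succeq0$ with total trace at most one. The maximizer picks a mixture of the finitely many scans, and operators $R_i\succeq0$ with $\mathrm{tr}\,R_i\le450\ell^3$.

By (4) and the minimax theorem, one choice of the maximizer satisfies $16\ell^2J_i\succeq I-R_i$ for all $i$. At most $900\ell^3$ eigenvalues of $R_i$ exceed $1/2$. The Courant–Fischer theorem completes the proof. ∎

### A.4 Proof of Lemma 7

**Step 1: a design for given marginals.** We show that for every $P'\in\mathcal M$ with positive entries at least $\nu$, some orthogonal design satisfies
$$\|P^{\mathsf D}-P'\|_1\le2\varepsilon M,\qquad\sum_{ij}P'_{ij}\|z_{ij}-\bar z_i(P')\|_{D_i^\dagger}^2\le\Lambda/3. \tag{5}$$
Write $C_i=C_i(P')$ and mix three designs.

- With probability $\varepsilon$, draw two independent matchings with marginals $P'$ and use the swap design of a uniformly random class. This has $D_i=C_i/6$.
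- With probability $(1-\varepsilon)/2$, draw a matching with marginals $P'$. One independently and uniformly chosen user gets its centered feature as instrument, and the others get zero. This has $D_i=C_i/M$.
- With probability $(1-\varepsilon)/2$, use Theorem 6.

Only the first design changes the marginals, which gives the first bound in (5). Put $\zeta=\varepsilon+1/M$. On $\mathrm{range}(C_i)$, the mixture satisfies $C_i^{-1/2}D_iC_i^{-1/2}\succeq(J_i+\zeta I)/6$. The sum in (5) is therefore at most
$$6\sum_i\mathrm{tr}(J_i+\zeta I)^{-1}\le6M\big(900\ell^3/\zeta+32\ell^2d_2\big)\le\Lambda/3 .$$

**Step 2: from (5) to the certificate.** This step uses only that the class of designs is closed under mixtures. Let $c_\pi(\mathsf D,P)$ be the left side of (1), and let $\mu$ be a law with full support on $\Pi$.

The first and second moments of all the $y_{\pi(i)}$ are at most $2Md_2^2$ linear functions of $\mu$. By Carathéodory's theorem, a law on at most $3Md_2^2$ matchings has the same moments. Let $P$ be its marginal matrix.

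Mix this sparse law, with weight $\varepsilon$, with the uniform law on its support. The resulting marginals $P'$ have positive entries at least $\nu$. They also satisfy $\|P'-P\|_1\le2\varepsilon M$ and $C_i(P')\succeq C_i(P)/2$.

Take the design (5) for $P'$. Then $\|P^{\mathsf D}-P\|_1\le4\varepsilon M$. The linear term of $c_\pi$ has mean zero under $\mu$, so subadditivity gives
$$\mathbb E_{\pi\sim\mu}c_\pi\le\sum_i\mathbb E_{\pi\sim\mu}\|z_{i,\pi(i)}-\bar z_i(P)\|_{D_i^\dagger}^2\le2\Lambda/3 .$$
In particular, every $c_\pi$ is finite.

Let $\mathcal K$ be the convex set of pairs $(\mathsf D,P)$ with $\|P^{\mathsf D}-P\|_1\le4\varepsilon M$ and all $c_\pi$ finite. The $c_\pi$ are finitely many convex functions on $\mathcal K$, and they are bounded below. So the bound $\inf_{\mathcal K}\mathbb E_\mu c_\pi\le2\Lambda/3$ extends to every $\mu$. The minimax theorem gives $\inf_{\mathcal K}\max_\pi c_\pi\le2\Lambda/3<\Lambda$. ∎

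## B Regret Upper Bound

### B.1 Cumulative prediction error

Define
$$e_t=\theta_t-\theta^\star,\qquad\Psi_t=\|e_t\|_{V_t}^2,\qquad E_t=\|e_t\|_{H_t}^2,\qquad\iota_t=\log\frac{\det V_{t+1}}{\det V_t}.$$
These are $\mathcal F_t$-measurable. Since $\mathrm{tr}\,H_t\le M$, we always have $\sum_t\iota_t\le K$. With $\tau_t=\mathrm{tr}(V_t^{-1}H_t)$, diagonalizing $V_t^{-1/2}H_tV_t^{-1/2}$ gives
$$\iota_t\ge\log(1+\tau_t),\qquad\iota_t\ge\mathrm{tr}(V_{t+1}^{-1}H_t). \tag{6}$$

**Lemma 16.** *The low-width rounds satisfy $\mathbb E\sum_{t:\,\omega_t\le\rho}E_t\le60K$.*

*Proof.* Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Put $\kappa_i=\beta_{t,i}+\bar z_i(P^{\mathsf D})^\top\theta^\star+\eta_{t,i}$. The sum in the update is
$$g_t=\sum_ib_i\kappa_i-\sum_ib_i\tilde z_i^\top e_t .$$
Assumptions 2 and 3(a) give $\mathbb E_t\sum_ib_i\kappa_i=0$, so $\mathbb E_tg_t=-H_te_t$. Given $\mathcal F_t$ and the learner's draw, each $\kappa_i$ has second moment at most $5$.

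Orthogonality removes the cross terms between effects, and Assumption 3(b) removes those between noises. Hence, for $V\in\{V_t,V_{t+1}\}$,
$$\mathbb E_t\Big\|\sum_ib_i\kappa_i\Big\|_{V^{-1}}^2\le5\,\mathrm{tr}(V^{-1}H_t),\qquad\mathbb E_t\sum_i\|b_i\|_{V^{-1}}^2\le\mathrm{tr}(V^{-1}H_t). \tag{7}$$

*High-width rounds.* In a swap design, $\sum_ib_i\tilde z_i^\top=H_t$ for every outcome. So $V_{t+1}e_{t+1}=V_te_t+\sum_ib_i\kappa_i$. Using (7) with $V=V_{t+1}$ and then (6) gives $\mathbb E_t\Psi_{t+1}\le\Psi_t+5\iota_t$.

*Low-width rounds.* Jensen's inequality gives $\sum_i\|\tilde z_i\|_{V_t^{-1}}^2\le\omega_t\le\rho$ for every outcome. By Cauchy–Schwarz and (7) with $V=V_t$,
$$\tau_t=\mathbb E_t\sum_ib_i^\top V_t^{-1}\tilde z_i\le\sqrt{\tau_t\rho}.$$
Thus $\tau_t\le\rho\le1$, and (6) gives $\tau_t\le2\iota_t$. Moreover $\sum_i(\tilde z_i^\top e_t)^2\le\rho\Psi_t$, so
$$\mathbb E_t\|g_t\|_{V_t^{-1}}^2\le10\tau_t+2\rho\tau_t\Psi_t .$$
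Now expand $\Psi_{t+1}=\Psi_t+E_t+2e_t^\top g_t+\|g_t\|_{V_{t+1}^{-1}}^2$ and use $4\rho=1/K$.

In both cases we obtain
$$\mathbb E_t\Psi_{t+1}\le(1+\iota_t/K)\Psi_t-E_t\mathbb 1\{\omega_t\le\rho\}+20\iota_t .$$
Let $\lambda_t=\exp(-\sum_{s<t}\iota_s/K)\in[e^{-1},1]$. The factor $\lambda_{t+1}$ is $\mathcal F_t$-measurable, and $\lambda_{t+1}(1+\iota_t/K)\le\lambda_t$. Multiply by $\lambda_{t+1}$, take expectations and sum. Since $\Psi_1\le1$, the required expectation is at most $e(1+20K)\le60K$. ∎

### B.2 Proof of Theorem 5

A high-width round has $\tau_t\ge\omega_t/12>\rho/12$, so $\iota_t\ge\rho/24$ by (6). There are at most $96K^2$ such rounds, and each costs at most $2M$.

In a low-width round, let $\pi^\star$ be optimal, let $P$ be as in (1), and put $v=a(\pi^\star)-a(P)$. The conditional expected regret is at most
$$4\varepsilon M+\langle\theta_t,v\rangle-\langle e_t,v\rangle\le4\varepsilon M+\langle\theta_t,v\rangle+\frac{\|v\|_{H_t^\dagger}^2}{\xi}+\frac\xi4E_t\le4\varepsilon M+\frac\Lambda\xi+\frac\xi4E_t .$$
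By Lemma 16, these rounds cost at most $4\varepsilon MT+\Lambda T/\xi+15\xi K$ in total. The choice of $\xi$ gives the first bound.

For the second bound, take $\varepsilon=\min\{1/2,(p/(MT))^{1/3}\}$ if $T\le pM^2$, and $\varepsilon=1/(2T)$ otherwise. ∎

## C Regret Lower Bound

We prove Theorem 8.

**Contexts.** Hoeffding's inequality for random sign vectors gives unit vectors $\phi_0,\dots,\phi_M\in\mathbb R^k$ with $|\langle\phi_j,\phi_{j'}\rangle|\le1/8$ for $j\ne j'$. Put $p'=(d_1-k)(d_2-k)\ge p/4$ and $T_0=\lfloor T/p'\rfloor$.

Assign a block of $T_0$ rounds to each $(g,l)\in[d_1-k]\times[d_2-k]$. The remaining rounds have zero contexts. Number the items from zero. In block $(g,l)$, use
$$x_i=\frac1{\sqrt2}\Big((-1)^i\mathbf e_g,\ \frac{\phi_{i-1}+\phi_i}2\Big),\qquad y_j=\frac1{\sqrt2}\big((-1)^j\mathbf e_l,\ \phi_j\big)\quad(0\le j\le M),$$
and give all other items the zero context. For a sign matrix $\Omega$, let $\Theta_\Omega=\mathrm{diag}(2\Delta\Omega,\ I_k/\sqrt{2k})$. Set
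$$h=\lceil\log_2M\rceil+1,\quad\gamma=\frac1{10\sqrt k},\quad Q=\max\Big\{T_0,\Big(\frac{MT_0}{h\gamma}\Big)^{2/3}\Big\},\quad\Delta=\frac1{4h\sqrt Q}.$$
The horizon conditions give $h^2Q\ge(MT_0)^{2/3}\ge p'/2$. Hence $\|\Theta_\Omega\|_F^2=4\Delta^2p'+1/2\le1$.

**Regret in one round.** For $j\le M$, the mean reward of the pair $(i,j)$ is
$$\Delta\Omega_{gl}(-1)^{i+j}+\frac1{2\sqrt{2k}}\Big\langle\frac{\phi_{i-1}+\phi_i}2,\phi_j\Big\rangle .$$
The inner product takes the same value, at least $7/16$, for $j=i-1$ and $j=i$. For every other item it is at most $1/8$, counting zero items as $0$. Call such assignments *off-path*, and let $n_t$ be their number in round $t$.

Put $s_i=(-1)^{i+\pi_t(i)}$, with $s_i=0$ for a zero item. Comparing with the better of the matchings $i\mapsto i$ and $i\mapsto i-1$ shows that the regret of the round is at least
$$\Delta\sum_i(1-\Omega_{gl}s_i)+\gamma n_t. \tag{8}$$

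**Effects.** Take $\eta=0$. Consider the binary tree of dyadic intervals with $h$ levels, restricted to $[M]$. In each round, draw an independent standard Gaussian $Y_I$ for every node $I$, and set
$$\beta_{t,i}=h^{-1/2}\sum_{I\ni i}Y_I .$$
Each effect is standard Gaussian.

**Information in one round.** Two consecutive on-path users cannot have signs $(+1,-1)$, since they would share an item. Each of the at most $n_t+1$ runs of on-path users therefore contains at most one sign change. So $s_i\ne s_{i+1}$ at no more than $3n_t+1$ positions.

The vector $s$ is thus nonconstant on at most $(3n_t+1)(h-1)$ nodes. The maximal nodes on which it is constant partition $[M]$, and there are at most $h(3n_t+1)$ of them.

Flipping $\Omega_{gl}$ shifts the reward vector by $\pm2\Delta s$. The same shift results from moving the Gaussians at these maximal nodes by at most $2\Delta\sqrt h$ each. By data processing, the conditional KL divergence of the round is at most $2\Delta^2h^2(3n_t+1)$.

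**Testing.** Fix all signs except $\Omega_{gl}$, and let $\Pr_+$ and $\Pr_-$ be the two laws of the history. Only block $(g,l)$ contributes to their divergence. Sums over $t$ below run over this block.

If $\mathbb E_+\sum_tn_t\ge Q$, then by (8) the block regret under $\Pr_+$ is at least $\gamma Q\ge4\Delta MT_0$.

Otherwise, the chain rule [7] gives $\mathrm{KL}(\Pr_+\|\Pr_-)\le8\Delta^2h^2Q=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For every user and every round of the block,
$$\tfrac12\mathbb E_+(1-s_i)+\tfrac12\mathbb E_-(1+s_i)\ge\tfrac12 .$$

In both cases, the block regret averaged over the two signs is at least $\Delta MT_0/2$. Under a uniformly random $\Omega$, the expected total regret is therefore at least
$$\frac{p'\Delta MT_0}2=\frac{p'}8\min\Big\{\frac{M\sqrt{T_0}}h,\ \gamma^{1/3}\Big(\frac{MT_0}h\Big)^{2/3}\Big\}.$$
Since $T_0\ge T/(2p')$ and $h,k=O(\log(2M))$, the theorem follows. ∎

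## D Arbitrarily Dependent Noise

### D.1 Thinning a Gibbs matching

We use the following form of the matrix Chernoff bound for adapted sequences [20]. Let $0\preceq X_i\preceq RI_p$ be adapted, and suppose the sum of their conditional means is always at most $mI_p$. Then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>2m+R\log(p/\epsilon)\Big)\le\epsilon. \tag{9}$$

**Lemma 17 (Thinning).** *Let $P\in\mathcal M$ have positive entries at least $\nu$. Let $u_{ij}\in\mathbb R^p$, $G_i=\sum_jP_{ij}u_{ij}u_{ij}^\top$ and $\bar\ell=\ell+\log(Mp)$. There are a random matching $\pi$ with marginals $P$ and a random set $U\subseteq[M]$ such that, with $\varphi=c\,\bar\ell^{-4}$,*
$$\Pr(i\in U,\ \pi(i)=j)=\varphi P_{ij}\quad\text{for all }i,j,$$
$$\mathbb E\Big[|U|\,\Big\|\sum_{i\in U}u_{i,\pi(i)}u_{i,\pi(i)}^\top\Big\|\Big]\le C\bar\ell\sum_i\big(\mathrm{tr}\,G_i+M\|G_i\|\big). \tag{10}$$

*Proof.* Let $\pi$ be a Gibbs matching with marginals $P$. We may assume $g=\sum_i\|G_i\|>0$. On the support of $P$, we have $\|u_{ij}\|^2\le g/\nu$.

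Split the support into $O(\bar\ell)$ classes. One has $\|u_{ij}\|^2\le R=g/M$. Each of the others has $\|u_{ij}\|^2\in(R/2,R]$ for some $R\le2g/\nu$. Call a scan *regular* if all its edges lie in one class and all nonzero $\delta_i$ lie in one interval $[\delta,2\delta]$. Let $U$ be its set of fresh users.

*Regular scans satisfy (10).* By (3), we can apply (9) with $m=e^4g/\delta$ and $\epsilon=\nu/M^2$. The norm in (10) never exceeds $MR$. So the left side of (10) is at most
$$\mathb E|U|\cdot\big(2e^4g/\delta+R\log(pM^2/\nu)\big)+\nu R .$$
Now use $\mathbb E|U|\le2M\delta$, $R\,\mathbb E|U|\le2\sum_i\mathrm{tr}\,G_i+g$ and $\nu R\le2g$.

*Regular scans cover all edges.* Take any weights $\lambda_{ij}\ge0$. Keep the class with the largest share of $\sum_{ij}\lambda_{ij}P_{ij}$, and set the other weights to zero. For each user with a positive weight on its support, use Lemma 15 to choose $F_i=\{j:P_{ij}>0,\ \lambda_{ij}\ge\vartheta_i\}$.

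Group these users into $O(\ell)$ dyadic ranges of $\delta_i$, and keep the group with the largest $\sum_i\vartheta_i\delta_i$. Give all other users $F_i=\emptyset$ and $\vartheta_i=0$. Order the users by decreasing $\vartheta_i$.

The three selections and Lemma 14 each lose a factor $O(\bar\ell)$. So for the original weights,
$$\mathbb E\sum_{i\in U}\lambda_{i,\pi(i)}\ge\varphi\sum_{ij}\lambda_{ij}P_{ij}.$$
By the minimax theorem, one mixture of regular scans has $\Pr(i\in U,\pi(i)=j)\ge\varphi P_{ij}$ for all $i,j$. Delete users from $U$ at random, with probabilities depending on $(i,\pi(i))$, to obtain equality. Deletion preserves (10). ∎

### D.2 Proof of Theorem 11

**Robust designs.** Call a design *robust* in round $t$ if
$$\mathbb E\Big[\#\{i:b_i\ne0\}\cdot\Big\|V_t^{-1/2}\sum_ib_ib_i^\top V_t^{-1/2}\Big\|\Big]\le\mathrm{tr}(V_t^{-1}H). \tag{11}$$
This class is closed under mixtures.

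Condition (11) implies both inequalities in (7) for $V=V_t$, without Assumption 3(b). Indeed, $\|\sum_ib_i\kappa_i\|_{V_t^{-1}}^2$ is at most the operator norm in (11) times $\sum_{i:b_i\ne0}\kappa_i^2$. Also, the trace of a positive semidefinite matrix is at most its rank times its norm.

**Construction.** We verify (5) for robust designs with $\Lambda=C\bar\ell^9M(M+d_2)$. Fix $P'$ and put $m=M+d_2$. Define
$$v_{ij}=V_t^{-1/2}(z_{ij}-\bar z_i(P')),\qquad A_i=\sum_jP'_{ij}v_{ij}v_{ij}^\top,$$
$$s_i=\mathrm{tr}\,A_i^{1/2},\qquad W_i=\big(I+mA_i^{1/2}/s_i\big)^{-1},$$
with $W_i=I$ if $s_i=0$. The matrix $W_i$ commutes with $A_i$, and
$$\mathrm{tr}\big((W_iA_i)^\dagger A_i\big)\le d_2+m\le2m. \tag{12}$$
Cauchy–Schwarz over the eigenvalues then gives $s_i^2\le2m\,\mathrm{tr}(W_iA_i)$.

Apply Lemma 17 to $u_{ij}=W_iv_{ij}$. Here $G_i=W_iA_iW_i$, so $\mathrm{tr}\,G_i\le\mathrm{tr}(W_iA_i)$ and $\|G_i\|\le s_i^2/m^2$. The right side of (10) is thus at most $C_1\bar\ell\sum_i\mathrm{tr}(W_iA_i)$ for a constant $C_1\ge1$. Set
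$$\psi=\frac{\varphi}{C_1\bar\ell},\qquad b_i=\psi\,\mathbb 1\{i\in U\}\,V_t^{1/2}u_{i,\pi(i)} .$$
Then $\mathbb Eb_i=0$ and $D_i=\psi\varphi V_t^{1/2}W_iA_iV_t^{1/2}\preceq C_i(P')$.

The left side of (11) is at most $\psi^2C_1\bar\ell\sum_i\mathrm{tr}(W_iA_i)$, which equals $\mathrm{tr}(V_t^{-1}H)$. The marginals are exactly $P'$. By (12), the sum in (5) is at most $2Mm/(\psi\varphi)\le\Lambda/3$. Step 2 of Appendix A.4 now gives a certified robust design.

**Upper bound.** Run Algorithm 1 with this $\Lambda$, the corresponding $\xi$, and $\varepsilon=1/(2T)$. Use certified robust designs in low-width rounds. In high-width rounds, divide the swap instruments by $M$.

For a scaled swap, $\sum_ib_i\tilde z_i^\top=H_t$ still holds for every outcome. Cauchy–Schwarz over the $M$ users gives (7) for both choices of $V$. Lemma 16 and Appendix B.2 therefore apply, with at most $96MK^2$ high-width rounds. They yield
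$$\mathbb E\,\mathrm{Reg}(T)\le8\sqrt{\Lambda KT}+2M+192M^2K^2 ,$$
which is the stated bound.

**Lower bound.** We repeat the construction of [5, Proposition 19] in each coordinate. Give each $(g,l)\in[d_1]\times[d_2]$ a block of $T_0=\lfloor T/p\rfloor\ge p$ rounds. In that block, all users have context $\mathbf e_g$. Every item is $\pm\mathbf e_l$, with at least $M$ copies of each sign.

Let $\Theta^\star=\Delta\Omega$ with $\Delta=1/(2\sqrt{T_0})$, and let $\beta=0$. A user who receives sign $s_i$ has noise $s_iY_t$, where the $Y_t$ are independent standard Gaussians.

Each round reveals only $\Delta\Omega_{gl}+Y_t$. Flipping one sign therefore gives KL divergence $2\Delta^2T_0=1/2$. The testing step of Appendix C gives expected regret at least $p\Delta MT_0/2\ge M\sqrt{pT}/6$.

The term $d_2\sqrt{d_1MT}$ again comes from [5, Theorem 6]. Finally, $M^2p^2\le M\sqrt{pT}$ at the stated horizons, so the two bounds match. ∎
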